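# Cluster subsampling and a sharp lower bound on the score error for composite quantile regression with distributed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For composite quantile regression with $n$ observations at a fixed number of sites, we determine how small $r$ weighted observations can make the L-optimality criterion, averaged over a pilot box of radius $\delta$. We assume a linear model with a fixed number $p\ge2$ of covariates, covariate densities bounded above and below on a cube, an error density with $\sigma$ derivatives, and $\delta\le n^{-1/(\sigma(p+1)+1)}$. For $r$ between a constant and a small multiple of $n\delta$, the best order is
$$\delta^2\{r^{-2}+r^{-1}(n\delta)^{-1/(p+1)}\}.$$
The lower bound holds for all nonnegative weights, however they are chosen, and an unbiased cluster design attains it. Independent and stratified designs with inverse probability weights cannot go below order $\delta^2r^{-1-1/(p+1)}$. For two or more sites of comparable size and slowly growing $r$, we also show that the best one-round subsample fit lies at distance of order $1/(r\sqrt n)$ from the full-data fit. Exact recovery in one round takes order $\sqrt n$ observations.

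## 1 Introduction

When a dataset is too large to move or to fit directly, one can replace it by a small weighted subset. The subset is usually optimized within a prescribed family of sampling designs. This leaves open how much accuracy is lost by prescribing the family.

Wang et al. (2018) optimized the probabilities of independent draws for logistic regression, and Wang and Ma (2021) did so for quantile regression. Dependent draws can do better. Wang et al. (2026) combined optimal subsampling with stratification, and Tran et al. (2026) studied determinantal designs for rough objectives. Quantile scores are built from indicators of half-spaces. For approximating all half-spaces in $\mathbb R^d$ by $r$ points, the optimal worst-case squared error is of order $r^{-1-1/d}$ (Alexander, 1990; Matoušek, 1995). Li et al. (2023) obtained related worst-case bounds for $\ell_1$ coresets.

For distributed quantile regression, Volgushev et al. (2019) averaged local fits, and Li and Wang (2026) transmitted score-matching summaries. These methods do not send observations. Yuan et al. (2023) considered sending observations for composite quantile regression (CQR; Zou and Yuan, 2008). They derived the probabilities and allocation sizes that minimize the variance of the subsample score, called the L-optimality criterion, under sampling with replacement. Their criterion has order $r^{-1}$ and their estimator has error of order $r^{-1/2}$. We know of no earlier determination of the best order over all subsamples in this regression model.

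We study this question for a fixed number $p\ge2$ of random covariates with densities bounded above and below on a cube, and a smooth error density. Put $d=p+1$, and let $\delta$ be the accuracy of a pilot estimate. There are three main findings.

First, for $r$ up to a small multiple of $n\delta$, no nonnegative weights make the pilot-averaged criterion smaller in order than $\delta^2\{r^{-2}+r^{-1}(n\delta)^{-1/d}\}$. For a fixed number of sites and a sufficiently accurate pilot, a cluster design attains this order, with no logarithmic gap.

Second, the design has to select observations in strongly correlated groups. Unbiased designs with bounded pair correlations cannot pass the half-space rate $\delta^2r^{-1-1/d}$, whereas ours does.

Third, for two or more comparable sites, we find the best one-round approximation error of the estimator itself at small budgets, and the order of the budget needed for exact recovery. At intermediate budgets our bounds match for the criterion but not for the estimator.

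Section 2 gives the algorithms and theorems. Section 3 compares the rates, and Section 4 concludes. The Appendix contains the proofs.

## 2 Methods

### 2.1 Model and notation

Site $k$ holds $n_k$ observations from the model
$$y_{ik}=x_{ik}^T\beta_0+\varepsilon_{ik},\qquad i=1,\dots,n_k,\quad k=1,\dots,K.$$
Let $n=\sum_kn_k$, and let $D_n$ denote all the data. The errors have density $f$. Fix levels $0<\tau_1<\dots<\tau_M<1$ with error quantiles $b_{01},\dots,b_{0M}$. Write $\theta=(\beta,b_1,\dots,b_M)$, with true value $\theta_0$, and put $q=p+M$ and $d=p+1$. Let $\tilde x_{ik,m}=(x_{ik},e_m)$, where $e_m$ is the $m$th unit vector of $\mathbb R^M$.

A *subsample of size $r$* is a vector $w=(w_{ik})$ of nonnegative weights with at most $r$ nonzero entries. With $\rho_\tau(v)=v\{\tau-I(v<0)\}$, its objective and score are
$$Q_w(\theta)=\frac1n\sum_{k,i}w_{ik}\sum_m\rho_{\tau_m}(y_{ik}-\tilde x_{ik,m}^T\theta),\qquad S_w(\theta)=\frac1n\sum_{k,i}w_{ik}\psi_{ik}(\theta),$$
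where
$$\psi_{ik}(\theta)=\sum_m\{I(y_{ik}<\tilde x_{ik,m}^T\theta)-\tau_m\}\tilde x_{ik,m}.$$
Thus $S_w$ is a subgradient of $Q_w$. When all weights equal one, we write $S$ for the score and $\hat\theta_F$ for a minimizer. A random subsample is *unbiased* if $E(w_{ik}\mid D_n)=1$ for all $i,k$.

Apart from a centering term, the criterion $\operatorname{tr}(V_\pi)/r$ of Yuan et al. (2023) is $E\{\|S_w(\theta_0)-S(\theta_0)\|^2\mid D_n\}$. If $\theta_0$ were known, Carathéodory's theorem would make this zero with $q+1$ observations. A comparison of general designs must therefore account for the uncertainty about $\theta_0$.

Let $\Theta=\tilde\theta+[-\delta,\delta]^q$ be a nonrandom box containing $\theta_0$. In applications one conditions on an independent pilot $\tilde\theta$. We study
$$\mathcal L(w)=\frac1{|\Theta|}\int_\Theta\|S_w(\theta)-S(\theta)\|^2\,d\theta .$$
Put $N=n\delta$ and $N_k=n_k\delta$. The number of observations whose scores vary over $\Theta$ is of order $N$.

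### 2.2 Subsampling algorithm and its error bound

Given vectors $a_1,\dots,a_\nu\in\mathbb R^j$, consider the polytope
$$\Big\{\xi\ge0:\ \sum_i\xi_i=\nu,\ \sum_i\xi_ia_i=\sum_ia_i\Big\}.$$
Its vertices have at most $j+1$ nonzero entries, and $(1,\dots,1)$ is a convex combination of them. Hence there is a random vertex with $E\xi_i=1$ for all $i$. We call it a *balanced draw*, after Deville and Tillé (2004).

Fix an integer $\sigma\ge1$, and put $G=\binom{p+\sigma+1}{p}$ and $r_*=q+1+MG$. Given a budget $r_k\ge r_*$ and a resolution $h_k\in(0,1]$, site $k$ sets
$$r'=\Big\lfloor\frac{r_k-q-1}{MG}\Big\rfloor,\qquad L=\min\{r',\lceil1/h_k\rceil\},\qquad B=\lfloor r'/L\rfloor .$$
Let $v_1,\dots,v_L$ be the midpoints of $L$ equal subintervals of $[-d,d]$. We drop the site index in the algorithm.

**Algorithm 1** Distributed cluster subsampling

- **Screening.** Put $t_{im}=(y_i-\tilde x_{i,m}^T\tilde\theta)/\delta$. Band $m$ consists of the observations with $|t_{im}|\le d$. Weight the observations outside all bands by a balanced draw for the vectors $\psi_i(\tilde\theta)$.
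- **Matching.** Consider a nonempty band $m$, with $\nu$ points $z_i=(x_i,t_{im})$ of mass $1/\nu$ each. For every $a$ in the band, form a *column* of grid points $(x_a,v_l)$, $l=1,\dots,L$, with masses $P(x_a,v_l)/(\nu L)$. Here $P$ is a polynomial of degree less than $\sigma$, with $1/2\le P\le2$ on $[0,1]^p\times[-d,d]$ and total grid mass one. Choose $P$ and a coupling of the grid with the data to minimize the mean squared distance.
- **Sampling.** Take a balanced draw $\xi$ for the monomials in $x_a$ of degrees $1,\dots,\sigma+1$. For each $a$ with $\xi_a>0$ and each $l$, draw an observation from the coupling given $(x_a,v_l)$, and add $\xi_aP(x_a,v_l)/(LB)$ to its weight. Perform this step $B$ times in each band, starting from zero weights.
- **Estimation.** Pool the weighted observations and minimize $Q_w$.

All randomizations are independent given the data. For $\sigma=1$ we have $P=1$, and matching is an ordinary transportation problem.

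Screening follows Portnoy and Koenker (1997). Columns correspond to equally spaced parallel hyperplanes in the parameter space, a device familiar from ridge approximation (Petrushev, 1998). Summing along a column turns the discontinuous score into approximately a polynomial in $x$, and $G$ columns integrate such polynomials exactly.

We use two assumptions.

**(A.1)** All covariates and errors are independent, and $p\ge2$. The covariates at site $k$ have a density $g_k$ supported on $[0,1]^p$, where $\lambda^{-1}\le g_k\le\lambda$.

**(A.2)** The density $f$ is bounded. Near each $b_{0m}$ it is positive and $\sigma$ times continuously differentiable.

Positive constants $c,C$ may depend on $p,\sigma,\lambda,f$ and the quantile levels, and may change from line to line. Throughout, $\delta$ is below a sufficiently small such constant. In particular, the bands are disjoint.

**Theorem 1.** Assume (A.1) and (A.2), and let $N_k\ge1$ and $r_k\ge r_*$ for all $k$. With $h_k=\max(N_k^{-1/d},\delta^\sigma)$, Algorithm 1 is unbiased, selects at most $r_k$ observations at site $k$, and satisfies
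$$E\mathcal L(w)\le C\delta^2\sum_{k=1}^K\Big(\frac{n_k}n\Big)^2\Big(\frac1{r_k^2}+\frac{h_k}{r_k}\Big).\tag{1}$$

### 2.3 Lower bounds and optimal subsampling strategy

The next theorem is our main result. Part (i) allows biased or deterministic weights, chosen with access to all the data.

**Theorem 2.** Assume (A.1) and (A.2).

(i) For every $\eta>0$ there are $c,N_0>0$ such that the following holds when $N\ge N_0$ and $1\le r\le cN$. With probability at least $1-\eta$, every subsample $w$ of size $r$ satisfies
$$\mathcal L(w)\ge c\,\delta^2\Big(\frac1{r^2}+\frac1{rN^{1/d}}\Big).\tag{2}$$

(ii) There are $c,N_0>0$ with the following property. Suppose that the sites use unbiased subsamples of sizes $r_k$, independent given $D_n$, with $N_k\ge N_0$ and $1\le r_k\le cN_k$. Then
$$E\mathcal L(w)\ge c\,\delta^2\sum_{k=1}^K\Big(\frac{n_k}n\Big)^2\Big(\frac1{r_k^2}+\frac1{r_kN_k^{1/d}}\Big).\tag{3}$$

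If $\delta\le n^{-1/(\sigma d+1)}$, then $h_k=N_k^{-1/d}$, so (1) matches (3) uniformly in $K$. For fixed $K$ and $r_k=\lfloor r/K\rfloor$, it also matches (2). When $f$ is infinitely differentiable, a suitable $\sigma$ covers $\delta\le n^{-\gamma}$ for any fixed $\gamma>0$. The restriction $r\le cN$ is needed, since keeping the bands whole gives $\mathcal L=0$.

The two parts of (3) are minimized by $r_k\propto n_k^{2/3}$ and $r_k\propto n_k^{1-1/(2d)}$, respectively. Apart from rounding and the range restrictions, the average of these allocations minimizes (3) within a factor of four.

The lower bound also applies to the criterion at the true parameter, whatever pilot is used.

**Corollary 1.** In addition to (A.1) and (A.2), suppose that $f$ is positive, has finite Fisher information, and has $(\log f)''$ bounded. For $(s,u)\in[-1,1]^p\times[-1,1]$, consider the model
$$y=x^T\beta_0+n^{-1/2}(s^Tx+u)+\varepsilon,$$
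with true parameter $\theta_{s,u}$. For large $n$ and $1\le r\le c\sqrt n$, every rule for choosing a subsample of size $r$ from $D_n$ satisfies
$$\sup_{s,u}E_{s,u}\|S_w(\theta_{s,u})-S(\theta_{s,u})\|^2\ge\frac cn\Big(\frac1{r^2}+\frac1{r\,n^{1/(2d)}}\Big).$$

The usual designs obey a stronger lower bound.

**Theorem 3.** Assume (A.1) and (A.2), and fix $A\ge1$. Let $w$ be an unbiased subsample of size $r$ with $E(w_{ik}w_{i'k'}\mid D_n)\le A$ for all distinct observations. There is $c>0$, depending also on $A$, such that for $1\le r\le cN$,
$$E\mathcal L(w)\ge c\,\delta^2r^{-1-1/d}.$$

With inverse probability weights, the condition holds with $A=1$ for sampling with replacement and Poisson sampling. It also holds for their stratified versions and for determinantal sampling with a Hermitian kernel. The probabilities, strata and kernel may depend on all the data.

### 2.4 Two-step algorithm

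We now turn to the estimator. In this subsection $K\ge2$ is fixed and $\min_kn_k/n$ is bounded away from zero. Constants may depend on these quantities.

**Algorithm 2** Two-step cluster subsampling

- **Step 1.** Choose $r_0\le\min_kn_k/2$ and $A\ge1$. Each site fits CQR to its first $r_0$ observations and passes the fit to the next site, cyclically. Site $k$ uses the fit it receives as its pilot $\tilde\theta_k$. Set $\delta=Ar_0^{-1/2}$.
- **Step 2.** Run Algorithm 1 with these pilots, $r_k=\lfloor r/K\rfloor$, and
$$h_k=h=\max\{(\log N/N)^{1/d},\delta^\sigma\}.$$
In the matching step, minimize the largest distance instead of the mean squared distance. A site whose bands contain at most $r_k-q-1$ observations in total keeps them all with weight one.

**Theorem 4.** Assume (A.1) and (A.2), and let $r_0,r\to\infty$ as $n\to\infty$. For every $\eta>0$ there are constants $A,C_0,C$ such that, for large $n$, the following holds with probability at least $1-\eta$. If $r\le C_0N$, every minimizer $\hat\theta_w$ from Algorithm 2 satisfies
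$$\|\hat\theta_w-\hat\theta_F\|\le\frac C{\sqrt{r_0}}\Big(\frac1r+\sqrt{\frac hr}\Big).$$
If $r>C_0N$, the subsample and the full data have the same set of minimizers.

Call a selection rule *one-round* if each site selects from its own data using only those data, the first half of every other site's data, and shared independent randomness. Algorithm 2 is such a rule.

Call an estimator $\check\theta$ *basic* if $y_{ik}=\tilde x_{ik,m}^T\check\theta$ for some selected observation and some $m$. Whatever the weights, every vertex of the set of minimizers of $Q_w$ is basic. In particular, a unique minimizer is basic.

**Theorem 5.** Assume (A.1) and (A.2). For every $\eta>0$ there is $c>0$ such that, for large $n$ and $1\le r\le c\sqrt n$, every basic estimator from a one-round subsample of size $r$ satisfies
$$\Pr\Big(\|\check\theta-\hat\theta_F\|\le\frac c{r\sqrt n}\Big)\le\eta .$$

Take $r_0$ of order $n$ in Theorem 4. At any fixed confidence level, the best error of a one-round basic estimator is then of order $1/(r\sqrt n)$, provided $r\to\infty$ and $r\le(\sqrt n/\log n)^{1/d}$. Moreover, order $\sqrt n$ observations are necessary and sufficient for exact recovery.

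## 3 Comparison of rates

The table summarizes the criterion for fixed $K$, in the range where our bounds match.

| Design | Order of $E\mathcal L$ |
|---|---|
| L-optimal sampling with replacement | $r^{-1}$ |
| Any design covered by Theorem 3 | at least $\delta^2r^{-1-1/d}$ |
| Algorithm 1, and the best possible | $\delta^2(r^{-2}+r^{-1}N^{-1/d})$ |

The ratio of the last row to the second is $r^{-1+1/d}+(r/N)^{1/d}$. It tends to zero whenever $r\to\infty$ and $r/N\to0$.

As an example, take $r_0=r$, $\sigma\ge2$ and $n\ge r^{p+2}$. Theorem 4 gives an approximation error of order $r^{-3/2}$ in every fixed dimension $p\ge2$, compared with $r^{-1/2}$ for the two-step estimator of Yuan et al. (2023).

These comparisons concern orders, and we report no numerical experiments. The constants grow with $p$ and $M$, and matching costs more computation than independent sampling.

## 4 Conclusion

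Under (A.1) and (A.2), with a fixed number of sites and a sufficiently accurate pilot, we have found the exact order of the pilot-averaged L-criterion over all nonnegative weights. Cluster sampling attains this order, and the usual unbiased designs do not when $1\ll r\ll n\delta$.

For the estimator, our bounds match at small budgets and at the threshold for exact recovery. We have not shown that the term $\sqrt{h/r}$ in Theorem 4 is necessary between these ranges. Unbounded or discrete covariates are also outside our assumptions.

## Appendix

Let $W_2$ and $W_\infty$ denote the smallest root mean squared distance and the smallest essential supremum distance over couplings of two probability measures. We need the following known matching rates.

**Lemma 1.** Let $\mu^\circ$ have a density bounded above and away from zero on a fixed box in $\mathbb R^d$, $d\ge3$. Let $\mu$ be the empirical measure of $\nu$ independent draws. Then $EW_2^2(\mu,\mu^\circ)\le C\nu^{-2/d}$. Also, $W_\infty(\mu,\mu^\circ)\le C(\log\nu/\nu)^{1/d}$ with probability at least $1-C/\nu$.

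*Proof.* The second claim follows from Theorem 1.1 of García Trillos and Slepčev (2015).

For the first, rescale to the unit cube. Let $\pi_j$ be the histogram density of $\mu-\mu^\circ$ on dyadic cubes of side $2^{-j}$. Then $\pi_0=0$ and $E\|\pi_j\|_2^2\le2^{jd}/\nu$. Write $\|g\|_{-1}=\sup\{\int g\zeta:\|\nabla\zeta\|_2\le1\}$. The Poincaré inequality on each cube of side $2^{1-j}$ gives $\|\pi_j-\pi_{j-1}\|_{-1}\le C2^{-j}\|\pi_j\|_2$.

By Corollary 3 of Peyre (2018), $W_2(\mu_1,\mu_2)\le2c^{-1/2}\|\mu_1-\mu_2\|_{-1}$ if $\mu_1$ has density at least $c$. Apply this to the two histograms at level $J$. Since passing to a histogram moves mass by at most $C2^{-J}$,
$$\{EW_2^2(\mu,\mu^\circ)\}^{1/2}\le C2^{-J}+C\nu^{-1/2}\sum_{j\le J}2^{j(d/2-1)}.$$
Take $2^J$ of order $\nu^{1/d}$. ∎

### Proof of Theorem 1

A balanced draw in a band selects at most $G$ columns, so a site uses at most $q+1+MGLB\le r_k$ observations. Let $\gamma_{al,i}$ be the mass coupled between $(x_a,v_l)$ and $z_i$. For an observation in a band,
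$$E(w_i\mid D_n)=\sum_{a,l}\frac{P(x_a,v_l)}L\cdot\frac{\gamma_{al,i}}{P(x_a,v_l)/(\nu L)}=1 .$$
Outside the bands the weights are unbiased and the scores are constant on $\Theta$, so screening causes no error. Conditional variances add over bands and sites. It therefore suffices to treat one band $m$, of size $\nu\ge1$.

*The matching cost.* Given the membership of the band, its points are independent with a law $\mu^\circ$ on $[0,1]^p\times[-d,d]$. The density of $\mu^\circ$ is proportional to
$$g_k(x)f\{\tilde b_m+x^T(\tilde\beta-\beta_0)+\delta t\},$$
so Lemma 1 applies to their empirical measure $\mu$.

Let $P^\circ(x,t)$ be the conditional density of $t$ given $x$, relative to the uniform law on $[-d,d]$. By (A.2), $P^\circ=1+O(\delta)$, and its derivatives of order $j\le\sigma$ are $O(\delta^j)$. A Taylor polynomial $P_0$ of degree less than $\sigma$ therefore satisfies $|P_0-P^\circ|\le C\delta^\sigma$. Put
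$$P_1(x,t)=P_0(x,t)+1-L^{-1}\sum_lP_0(x,v_l).$$
Then $L^{-1}\sum_lP_1(x,v_l)=1$ and $|P_1-P^\circ|\le C(\delta^\sigma+\delta/L)$. Thus $P_1$ is feasible.

Compare the law with masses $P_1(x,v_l)/L$ and the conditional law of $t$ given $x'$. Their distribution functions differ by at most $C(\|x-x'\|+\delta^\sigma+1/L)$. Since $P^\circ\ge1/2$, their quantile functions obey the same bound with another constant.

Couple the covariate marginals of $\mu$ and $\mu^\circ$ optimally, and then couple the heights by quantiles. By the triangle inequality, for $j=2$ or $\infty$, the optimal $W_j$ distance $\Delta_j$ between grid and data satisfies
$$\Delta_j\le C\{W_j(\mu,\mu^\circ)+\delta^\sigma+1/L\}.\tag{4}$$

*The error of one column.* For $\theta\in\Theta$ put $s=(\beta-\tilde\beta)/\delta$ and $u=(b_m-\tilde b_m)/\delta$. On the band, the score equals
$$\Psi(x,t)=\alpha_m(x)+(x,e_m)I(t<s^Tx+u),$$
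where $\alpha_m$ is affine and does not depend on $\theta$. Since $|s^Tx+u|\le d$,
$$\Pi(x)=\frac1{2d}\int_{-d}^dP(x,t)\Psi(x,t)\,dt$$
is a vector of polynomials of degree at most $\sigma+1$.

We may draw an observation $Z_{al}$ for every grid point, independently of $\xi$. Put
$$\Delta_{al}=\|Z_{al}-(x_a,v_l)\|,\qquad R_a=\frac1L\sum_lP(x_a,v_l)\Psi(Z_{al})-\Pi(x_a).$$
Let $I_{al}$ be the interval with center $v_l-s^Tx_a$ and half-length $\sqrt d\,\Delta_{al}$. The indicators in $\Psi(Z_{al})$ and $\Psi(x_a,v_l)$ agree unless $u\in I_{al}$. The polynomial $P$ has bounded degree and bounded values, so $t\mapsto P\Psi$ has uniformly bounded variation. Hence
$$\|R_a\|\le\frac CL\Big\{1+\sum_l\Delta_{al}+\sum_lI(u\in I_{al})\Big\}.\tag{5}$$

If two intervals meet, the distance between their centers is at most the length of the longer one. The centers are spaced $2d/L$ apart, so
$$\sum_{l,l'}|I_{al}\cap I_{al'}|\le C\sum_l\Delta_{al}(1+L\Delta_{al}).$$
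Squaring (5) and integrating gives
$$\int_{-1}^1\|R_a\|^2du\le C\Big(L^{-2}+L^{-1}\sum_l\Delta_{al}^2\Big).\tag{6}$$

*The variance.* The band's contribution to $nS_w(\theta)$ is the average of $B$ independent copies of
$$\sum_a\xi_a\{\Pi(x_a)+R_a\}=\sum_a\Pi(x_a)+\sum_a\xi_aR_a .$$
We have $\sum_a\xi_a=\nu$ and $E(\xi_a\mid D_n)=1$. By Cauchy–Schwarz, the trace of the conditional variance is at most
$$\frac\nu B\sum_aE(\|R_a\|^2\mid D_n).\tag{7}$$
By (6) and $P\ge1/2$, its average over $\Theta$ is at most $C\nu^2(L^{-2}+\Delta_2^2)/B$.

The count $\nu$ is binomial with mean of order $N_k$. By (4) and Lemma 1, the last bound has expectation at most $CN_k^2(L^{-2}+h_k^2)/B$. Finally, $h_k\le2/L$, $BL\ge r'/2$ and $r'\ge cr_k$. Therefore
$$\frac{L^{-2}+h_k^2}B\le\frac{10}{Lr'}\le C\Big(\frac1{r_k^2}+\frac{h_k}{r_k}\Big).\tag{8}$$
Dividing by $n^2$ and summing over bands and sites proves (1). ∎

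### Proof of Theorem 2

We use almost orthogonal test functions, as in Roth (1954). A subsample might concentrate on unusually dense groups of observations. To handle this, we decompose the data into isolated groups at increasing scales, an idea used by Gács (1986) for sparse random faults.

Index the pooled observations by $i$, and put $z_i=(x_i,t_i)$ with $t_i=(y_i-x_i^T\tilde\beta-\tilde b_1)/\delta$. These points are independent. The sum of their densities is at most $CN$ everywhere and at least $cN$ on $[0,1]^p\times[-d,d]$.

The $b_1$ coordinate of $n(S_w-S)$ is
$$\Lambda(s,u)=\sum_i(w_i-1)\{I(t_i-s^Tx_i<u)-\tau_1\}.$$
Norms and inner products of functions of $(s,u)$ are taken in $L^2([-1,1]^d)$. Since $\mathcal L(w)\ge2^{-d}n^{-2}\|\Lambda\|^2$, it suffices to show that
$$\|\Lambda\|^2\ge cN^2r^{-2}\qquad\text{and}\qquad\|\Lambda\|^2\ge cN^{2-1/d}r^{-1}\tag{9}$$
for all subsamples of size $r$, on an event of probability at least $1-\eta$.

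*Step 1: the first bound.* Divide $[-1,1]$ into $4r$ equal intervals. For fixed $s$, the expected number of values $t_i-s^Tx_i$ in the middle third of an interval is at least $2c_1N/r$, for a constant $c_1$. Call the interval deficient if this count is below $c_1N/r$. By Chebyshev's inequality this has probability at most $Cr/N$. By Markov's inequality, with probability at least $1-Cr/N$, the number of deficient intervals averaged over $s$ is at most $r$.

For any $w$ and $s$, at most $r$ intervals contain the value of a selected observation. On average over $s$, at least $2r$ intervals are thus not deficient and contain no selected value. On such an interval $\Lambda(s,\cdot)$ is nonincreasing and falls by at least $c_1N/r$ across the middle third. Hence $|\Lambda|\ge c_1N/(2r)$ throughout one of the outer thirds. Integration gives the first bound in (9).

*Step 2: test functions.* Put
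$$\Omega=[0,1)^p\times[-\tfrac14,\tfrac14),\qquad\Omega'=[0,1]^p\times[-\tfrac12,\tfrac12],\qquad\omega_H(z)=(1+\|z\|/H)^{-d-1}.$$

**Lemma 2.** Let $0<\ell\le H\le1/16$. For each cube $Q\subset\Omega$ of side $\ell$ and center $z_Q$, there are nonrandom functions $\phi_Q$ on $[-1,1]^d$ and $\Gamma_Q$ on $[0,1]^p\times\mathbb R$ such that $\Gamma_Q$ vanishes outside $\Omega'$ and
$$\langle\Lambda,\phi_Q\rangle=\sum_i(w_i-1)\Gamma_Q(z_i),\tag{10}$$
$$I(z\in Q)-C\frac\ell H\,\omega_H(z-z_Q)\le\Gamma_Q(z)\le C\omega_H(z-z_Q),\tag{11}$$
$$|\langle\phi_Q,\phi_{Q'}\rangle|\le C\ell^{-1}\omega_H(z_Q-z_{Q'}).\tag{12}$$

*Proof.* Fix a smooth probability density $\chi$ supported on $\{\|s\|_1\le1/16\}$. For a function $\kappa$ on $\mathbb R$, define
$$T\kappa(x,t)=\int\chi(s)\kappa(t-s^Tx)\,ds .$$
Suppose that $\kappa$ is supported on $[-4H,4H]$ and that its moments of orders $0,\dots,d-1$ vanish. We claim that
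$$|T\kappa(z)|\le C\|\kappa\|_1H^d\|z\|^{-d-1}\qquad\text{for }\|z\|\ge16H.\tag{13}$$
Indeed, $T\kappa(z)=0$ unless $|t|\le4H+\|x\|$, and in that case $\|x\|\ge3\|z\|/8$. Let $\chi_e$ be the marginal of $\chi$ in the direction $e=x/\|x\|$. Its derivatives are bounded uniformly in $e$, and
$$T\kappa(z)=\|x\|^{-1}\int\kappa(v)\,\chi_e\{(t-v)/\|x\|\}\,dv .$$
Subtracting the Taylor polynomial of degree $d-1$ at $v=0$ proves (13). The same proof applies with $\chi^2$ in place of $\chi$.

Fix a smooth $\kappa_0$ with $I_{[-1,1]}\le\kappa_0\le I_{[-2,2]}$, and let $m_j=\int v^j\kappa_0(v)\,dv$. Fix smooth $\zeta_0,\dots,\zeta_{d-1}$ supported on $[-2,2]$ with $\int v^i\zeta_j(v)\,dv=I(i=j)$ for $0\le i<d$. Now take
$$\kappa(v)=\kappa_0(v/\ell)-\sum_{j=0}^{d-1}m_j(\ell/H)^{j+1}\zeta_j(v/H).$$
This function is supported on $[-2H,2H]$ and has the required vanishing moments. Moreover,
$$I_{[-\ell,\ell]}-C\ell/H\le\kappa\le C,\qquad\|\kappa\|_1\le C\ell,\qquad\|\kappa'\|_1\le C,\qquad\|\kappa'\|_2^2\le C/\ell .$$
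Set
$$\phi_Q(s,u)=-\chi(s)\kappa'(u-t_Q+s^Tx_Q),\qquad\Gamma_Q(z)=T\kappa(z-z_Q).$$
They vanish for $|u|>7/16$ and $|t|>7/16$, respectively. Integration in $u$ gives (10). The pointwise bounds on $\kappa$ give (11) when $z\in Q$ or $\|z-z_Q\|\le16H$, and (13) gives it elsewhere.

Finally, let $\kappa^*(v)=\int\kappa'(u)\kappa'(u+v)\,du$. This function is supported on $[-4H,4H]$, has the same vanishing moments, and satisfies $|\kappa^*|\le C/\ell$ and $\|\kappa^*\|_1\le C$. The inner product in (12) is $T\kappa^*(z_Q-z_{Q'})$ with $\chi^2$ in place of $\chi$. So (12) follows from these bounds and (13). ∎

*Step 3: a decomposition of the data.* Let $R\ge2$ be a power of two, to be fixed in Step 4, and let $\epsilon\in(0,1)$ depend on $R$. Choose a dyadic length $\ell_0$ with $2^{-d}\epsilon<N\ell_0^d\le\epsilon$, and put
$$\ell_{j+1}=R^{j+1}\ell_j,\qquad J=\lceil\log_2\log N\rceil+1 .$$
For large $N$ we have $\ell_J\le1/16$. The cubes of level $j$ are the dyadic cubes of side $\ell_j$ in $\Omega$.

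A cube of level zero is *occupied* if it contains a data point. A cube of level $j+1$ is occupied if it contains at least two occupied cubes of level $j$. Let $O_j$ count the occupied cubes of level $j$.

An occupied cube of level $j$ is the root of a binary tree of nested cubes whose $2^j$ distinct leaves all contain data. The number $T_j$ of possible trees with a given root satisfies $T_0=1$ and $T_{j+1}\le R^{2d(j+1)}T_j^2$. Hence $T_j\le(R^{4d})^{2^j}$.

By independence and a union bound over distinct observation indices, any prescribed $2^j$ leaves all contain data with probability at most $(C\epsilon)^{2^j}$. Choose $\epsilon$ so that $C\epsilon R^{4d}\le e^{-1}$. Then
$$EO_j\le C_RN\exp(-2^j),\qquad\Pr(O_J>0)\le C_R/N,\tag{14}$$
where $C_R$ may also depend on $R$.

Call an occupied cube *terminal* if its parent is unoccupied. Each parent contains at most one terminal child. On the event $O_J=0$, every data point in $\Omega$ lies in a terminal cube of some level $j<J$.

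For a cube $V$ of level $j+1$ with center $z_V$, put $Y_V=\sum_i\omega_{\ell_{j+1}}(z_i-z_V)$. The summands are independent and lie in $[0,1]$, and $EY_V\le CN\ell_{j+1}^d$. Therefore
$$E\sum_{V\text{ of level }j+1}Y_V^2\le CN(1+N\ell_{j+1}^d)\le CNR^{d(j+1)(j+2)/2}.\tag{15}$$
Define
$$U=\sum_{j<J}\Big\{\min(r,O_j)\sum_{V\text{ of level }j+1}Y_V^2\Big\}^{1/2},$$
which does not depend on $w$. Cauchy–Schwarz, (14), (15) and $\min(a,b)\le\sqrt{ab}$ give
$$EU\le C_RN(r/N)^{1/4}\sum_{j\ge0}e^{-2^j/4}R^{d(j+1)(j+2)/4}\le C_RN(r/N)^{1/4}.\tag{16}$$

*Step 4: the second bound.* Suppose that $O_J=0$, and take any subsample $w$ of size $r$. Write $w(\Omega)$ and $w(\Omega')$ for its total weights in these sets. Let $\mathcal Q_j$ be the family of terminal cubes of level $j$ that contain a selected point. Then $|\mathcal Q_j|\le\min(r,O_j)$.

Apply Lemma 2 at level $j$ with $(\ell,H)=(\ell_j,\ell_{j+1})$, and put $\Phi=\sum_{j<J}\sum_{Q\in\mathcal Q_j}\phi_Q$. The cubes of $\mathcal Q_j$ have distinct parents, so
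$$\sup_z\sum_{Q\in\mathcal Q_j}\omega_{\ell_{j+1}}(z-z_Q)\le C,$$
with $C$ independent of $R$. By (12),
$$\|\Phi\|\le C\sum_j(r/\ell_j)^{1/2}\le C(r/\ell_0)^{1/2}.$$
By (10), (11) and the nonnegativity of $w$,
$$\langle\Lambda,\Phi\rangle\ge w(\Omega)-\frac{C_1}{R-1}\,w(\Omega')-CU,\tag{17}$$
with $C_1$ independent of $R$. Here we used $\sum_j\ell_j/\ell_{j+1}\le1/(R-1)$. For the last term we used Cauchy–Schwarz and the bound $\sum_i\Gamma_Q(z_i)\le CY_V$, where $V$ is the parent of $Q$.

It remains to bound the two total weights. For $u>0$, the quantity $\Lambda(s,u)-\Lambda(s,-u)$ is the weight minus the count in the slab $-u\le t-s^Tx<u$. Let $\|s\|_1\le1/16$.

- For $u\in[1/8,3/16]$, the slab lies in $\Omega$ and contains $\{|t|<1/16\}$.
- For $u\in[3/4,1]$, the slab contains $\Omega'$ and lies in $\{|t|\le2\}$.

Average over these $(s,u)$, and apply Chebyshev's inequality to the counts in $\{|t|<1/16\}$ and $\{|t|\le2\}$. With probability at least $1-C/N$, all $w$ satisfy
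$$w(\Omega)\ge c_2N-C\|\Lambda\|,\qquad w(\Omega')\le C_2N+C\|\Lambda\|,$$
where $c_2,C_2$ do not depend on $R$.

Fix $R$ so that $C_1C_2/(R-1)\le c_2/4$. If $r/N$ is small enough, (16) shows that the term $CU$ in (17) is at most $c_2N/4$ with probability at least $1-\eta/2$. On these events,
$$c_2N/2\le C\|\Lambda\|\{1+(r/\ell_0)^{1/2}\}.$$
Since $\ell_0$ is of order $N^{-1/d}$, this is the second bound in (9). The other exceptional events have total probability at most $Cr/N+C_R/N$. This proves (i).

For (ii), unbiasedness and conditional independence give $E\mathcal L=\sum_k(n_k/n)^2E\mathcal L_k$, where $\mathcal L_k$ is the criterion for site $k$ alone. Apply (i) to each site with $\eta=1/2$. ∎

### Proof of Corollary 1

Take $\tilde\theta=\theta_0$ and $\delta=n^{-1/2}$. By Taylor's theorem, the log likelihood ratio of model $(s,u)$ to model $(0,0)$ is at least
$$-C\Big\|n^{-1/2}\sum_i\frac{f'}f(\varepsilon_i)\,(x_i,1)\Big\|-C,$$
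uniformly in $(s,u)$. Under model $(0,0)$, this vector has mean zero and bounded second moment. So all the likelihood ratios exceed a positive constant on an event of probability at least $3/4$.

Intersect this event with the event (9) for $\eta=1/4$. A change of measure gives
$$\int E_{s,u}\{\Lambda(s,u)^2\}\,ds\,du\ge cN^2(r^{-2}+r^{-1}N^{-1/d}).$$
Divide by $n^2$ and use $N=\sqrt n$. ∎

### Proof of Theorem 3

Apply Lemma 2 to all dyadic cubes of side $\ell$ in $\Omega$. Take $H/\ell$ to be a constant large enough that $\Gamma_Q\ge1/2$ on $Q$. By (12), the Gram matrix has absolute row sums at most $C/\ell$. Hence
$$\sum_Q\langle\Lambda,\phi_Q\rangle^2\le C\ell^{-1}\|\Lambda\|^2 .$$
Distinct weights have conditional covariance at most $A$ in absolute value. By (10),
$$E(\langle\Lambda,\phi_Q\rangle^2\mid D_n)\ge\frac14\sum_{z_i\in Q}E(w_i^2\mid D_n)-A\Big(\sum_i|\Gamma_Q(z_i)|\Big)^2 .$$
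Cauchy–Schwarz and unbiasedness give $E\sum_{z_i\in\Omega}w_i^2\ge\{Ew(\Omega)\}^2/r\ge cN^2/r$. Summing over $Q$ and bounding the last term as in (15), we obtain
$$C\ell^{-1}E\|\Lambda\|^2\ge cN^2/r-CA(N+N^2\ell^d).$$
Take $\ell^d$ to be a sufficiently small multiple of $1/r$, up to dyadic rounding. If $r/N$ is small enough, then $E\|\Lambda\|^2\ge cN^2r^{-1-1/d}$. ∎

### Proof of Theorem 4

*A convexity bound.* Put
$$\mathcal H=\frac1n\sum_{k,i,m}f(b_{0m})E(\tilde x_{ik,m}\tilde x_{ik,m}^T).$$
Its eigenvalues are bounded above and away from zero. Also, $ES(\theta_0)=0$, and the derivative of $ES$ near $\theta_0$ is $\mathcal H+O(\|\theta-\theta_0\|)$.

Let $F$ be convex, and let $v$ range over the $2q$ signed unit coordinate vectors. Suppose that at each point $\theta^*+\varrho\mathcal H^{-1/2}v$ there is a subgradient $g_v$ with
$$\|\mathcal H^{-1/2}g_v-\varrho v\|_1\le\varrho/2.\tag{18}$$
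Then every minimizer $\theta$ of $F$ lies within $C\varrho$ of $\theta^*$. To see this, put $a=\mathcal H^{1/2}(\theta-\theta^*)$ and choose $v$ with $v^Ta=\|a\|_\infty$. The subgradient inequality gives
$$0\ge(\mathcal H^{-1/2}g_v)^T(a-\varrho v)\ge\varrho\|a\|_\infty-\varrho^2-\tfrac\varrho2(\|a\|_\infty+\varrho),$$
so $\|a\|_\infty\le3\varrho$.

Take $\theta^*=\theta_0$ and $\varrho$ a large multiple of $n^{-1/2}$. Chebyshev's inequality then shows that all full-data minimizers are within $O_p(n^{-1/2})$ of $\theta_0$. Likewise, the pilots are within $O_p(r_0^{-1/2})$ of $\theta_0$.

Choose $A$ so that, with probability at least $1-\eta/3$, both $\theta_0$ and all full-data minimizers are within $\delta/2$ of every pilot in the maximum norm. We work on this event. Let $\Theta^*$ be the intersection of the $K$ pilot boxes.

*The sampling error.* Each pilot is independent of the data at the site that uses it, and $N\ge\sqrt n$. Apply Lemma 1 to each site separately, conditionally on its pilot. Outside an event of probability $o(1)$, all bands have size of order $N$, and (4) gives $\Delta_\infty\le C(h+1/L)$.

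If $r>C_0N$ with $C_0$ large, all bands are kept. The two objectives then differ by a constant on $\Theta^*$, whose interior contains all full-data minimizers. By convexity, their sets of minimizers coincide.

Now let $r\le C_0N$, and put $\epsilon_n=1/r+\sqrt{h/r}$. By (5), $\|R_a\|\le C(h+1/L)$ for every $\theta\in\Theta^*$. Then (7) and (8) give
$$\sup_{\theta\in\Theta^*}E\{\|S_w(\theta)-S(\theta)\|^2\mid D_n\}\le C\delta^2\epsilon_n^2.\tag{19}$$

*The full-data score.* Set $\varrho=T\delta\epsilon_n$ for a constant $T$. Then $\varrho=o(\delta)$. Also $n\varrho\ge cN^{1/3}$, so $n\varrho/\log n\to\infty$.

Cover the $C\delta$-neighborhood of $\theta_0$ by a grid of mesh $1/n$. Bernstein's inequality and a union bound show that, with probability tending to one:

- each grid cell meets at most $C\log n$ of the hyperplanes $\{\theta:y_{ik}=\tilde x_{ik,m}^T\theta\}$;
- between grid points at distance at most $C\varrho$, the centered increments of $S$ are at most $C(\varrho\log n/n)^{1/2}$.

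The first property and the optimality of $\hat\theta_F$ give $\|S(\hat\theta_F)\|\le C\log n/n$. The two properties together give
$$S(\hat\theta_F+\varrho\mathcal H^{-1/2}v)=\varrho\mathcal H^{1/2}v+o(\varrho).$$

These $2q$ points lie in $\Theta^*$ and depend only on $D_n$. By (19) and Chebyshev's inequality, (18) holds for $F=Q_w$ and $\theta^*=\hat\theta_F$ with conditional probability at least $1-C/T^2$. Taking $T$ large completes the proof. ∎

### Proof of Theorem 5

We show that, given the information available to one site, $\hat\theta_F$ is unlikely to lie near any of the hyperplanes that the site selects. The threshold $\sqrt n$ has a one-dimensional precedent in the work of Munro and Paterson (1980) on median selection.

Choose $A\ge1$ so that the cube $\mathcal W=\theta_0+[-An^{-1/2},An^{-1/2}]^q$ contains $\hat\theta_F$ with probability at least $1-\eta/2$. Let $\alpha\in(0,1)$, suppose that $r\le\alpha\sqrt n/2$, and put $T=\lceil r/\alpha\rceil\le\sqrt n$.

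Divide $\mathcal W$ into $T^q$ congruent closed cubes. Let $n_Q$ be the number of data hyperplanes meeting the cube $Q$. It is at most $M$ times a sum of independent indicators with total mean at most $C\sqrt n/T$. Hence
$$E(1+n_Q)^{2q}\le C(\sqrt n/T)^{2q}.\tag{20}$$

Fix a site $k$ and another site $j$. Let $\mathcal I$ index the observations in the second half of site $j$ none of whose hyperplanes meets $\mathcal W$. Let $\mathcal F$ be generated by $\mathcal I$, all observations outside $\mathcal I$, and the shared randomness. The selection at site $k$ and all the counts $n_Q$ are $\mathcal F$-measurable. With probability tending to one, $|\mathcal I|\ge cn$.

Given $\mathcal F$, the scores indexed by $\mathcal I$ are independent, identically distributed, bounded, and constant on $\mathcal W$. Their covariance differs by $o(1)$ from that of $\psi_{ij}(\theta_0)$. The latter is uniformly positive definite. Indeed, the indicators $I(\varepsilon<b_{0m})$ have a positive definite covariance matrix, so for $a=(a_0,a_1,\dots,a_M)\in\mathbb R^p\times\mathbb R^M$,
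$$\operatorname{var}\{a^T\psi_{ij}(\theta_0)\}\ge c\sum_mE(x_{ij}^Ta_0+a_m)^2\ge c\|a\|^2 .$$
The conditional characteristic function of one score therefore has modulus at most $e^{-c\|t\|^2}$ on a fixed ball $\|t\|\le t_0$.

The inequality of Esseen (1968) states that any random vector $Z$ in $\mathbb R^q$ satisfies
$$\sup_z\Pr(\|Z-z\|\le1)\le C(q,t_0)\int_{\|t\|\le t_0}|Ee^{\mathrm it^TZ}|\,dt .$$
Apply it conditionally to the sum $Z$ of the scores in $\mathcal I$, and cover larger balls by unit balls. When $|\mathcal I|\ge cn$, we get, for all $\varrho\ge0$,
$$\sup_z\Pr(\|Z-z\|\le\varrho\mid\mathcal F)\le C(1+\varrho)^qn^{-q/2}.$$

If $\hat\theta_F\in Q$, then $\|nS(\theta_Q)\|\le Cn_Q$ at the center $\theta_Q$ of $Q$. Since $nS(\theta_Q)-Z$ is $\mathcal F$-measurable,
$$\Pr(\hat\theta_F\in Q\mid\mathcal F)\le C(1+n_Q)^qn^{-q/2}.$$

Let $\mathcal S_k$ be the family of cubes within distance $1/(T\sqrt n)$ of a hyperplane of an observation selected at site $k$. It is $\mathcal F$-measurable and has at most $CrT^{q-1}$ members. By Cauchy–Schwarz and (20),
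$$\Pr\Big(\hat\theta_F\in\bigcup_{Q\in\mathcal S_k}Q\Big)\le o(1)+Cn^{-q/2}(rT^{q-1})^{1/2}\{T^q(\sqrt n/T)^{2q}\}^{1/2}\le o(1)+C\sqrt\alpha .$$

A basic estimator lies on a hyperplane of a selected observation. Summing over the sites gives
$$\Pr\{\|\check\theta-\hat\theta_F\|\le1/(T\sqrt n)\}\le\eta/2+CK\sqrt\alpha+o(1).$$
Choose $\alpha$ small and use $T\le2r/\alpha$. ∎
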